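# Exact Solution of the Locks, Bombs and Testing Game with Unequal Tests, Equal Values and Scarce Bombs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Locks, Bombs and Testing (LBT) game Defender hides $k$ locks in $n$ boxes, and Attacker distributes $m$ bombs after an imperfect test of every box. We solve this game exactly when each box has its own sensitivity and specificity, under three assumptions. The boxes have equal values, or $k=n-1$. The parameters stay a fixed distance from degenerate ones, with specificities at least $1/2$. Finally, $m\le\varepsilon n$, where the small constant $\varepsilon$ depends only on that distance. Then Defender has a unique optimal strategy. It is an explicit maximum entropy distribution which makes all boxes with a negative test equally attractive, whatever the other tests show. We also show that the assumption on values is necessary for such indifference, and that neither the bound on $m$ nor the lower bound on specificities can be dropped.

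**MSC:** 91A27, 90B40.

## 1. Introduction. LBT Model with Unequal Tests. Main Results

Many conflicts are decided by the way two opponents spread limited resources over several sites. The standard model is the Colonel Blotto game, see (Roberson, 2006) [6]. The LBT model adds reconnaissance: before acting, the attacker receives a noisy report on the protection of each site. It grew out of a study of rebel tactics (K. Sonin, Wilson and Wright) [10] and was formulated in (I. Sonin, 2019) [8].

Few cases have been solved exactly. The note [8] treats noninformative tests, and the game with two boxes. Identical boxes are treated in (Liu, 2019) [5] for independent locks, and in (I. Sonin, 2023) [9] for a fixed number of locks. In these two works the distribution of locks is prescribed or dictated by symmetry. It is also prescribed in the recent one-player version (Grabchak, Li and Sonin, 2026) [2]. Paper [9] singles out the optimization of the defense as the hard step, notes that no explicit solution is known even for three boxes and one lock, and asks for explicitly solvable models. It also asks whether different optimal defenses can produce different posterior probabilities.

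A related line of work concerns security games in which the status of some targets leaks to the attacker. There (Xu et al., 2015) [11] and (Xu et al., 2017) [12] proposed maximum entropy sampling of the protected set as a heuristic. We show that in a class of LBT games without symmetry one such distribution is exactly optimal, and that no other defense is.

### 1.1 Setup

Defender (DF) places $k$ locks, $1\le k\le n-1$, into different boxes, leaving $\ell=n-k$ boxes unlocked. Let $\Gamma$ be the family of all $k$-element sets $\gamma$ of boxes. We write $T_i=1$ if $i\in\gamma$, $T_i=0$ otherwise, and $U_i=1-T_i$. Box $i$ has value $c_i$, normalized so that $\min_i c_i=1$.

Attacker (AT) sees a signal $S=(S_1,\dots,S_n)\in\{0,1\}^n$. Given $\gamma$, its coordinates are independent, with sensitivities $a_i=P(S_i=1\mid T_i=1)$ and specificities $b_i=P(S_i=0\mid T_i=0)$. A box with $S_i=0$ is a *minus box*, and a box with $S_i=1$ is a *plus box*. Let $M(s)$ be the set of minus boxes of signal $s$, and $N(s)=|M(s)|$. Put
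$$e_i=1-a_i,\qquad w_i=\frac{1-a_i}{b_i},\qquad z_i=\frac{(1-a_i)(1-b_i)}{a_ib_i}.$$
We always assume $0<e_i<b_i<1$, so that $0<w_i,z_i<1$. Given $\gamma$, box $i$ is a minus box with probability $\mu_i=b_iU_i+e_iT_i$.

### 1.2 Goals and Strategies

After seeing $s$, AT puts $u_i$ bombs into box $i$, with $\sum_iu_i=m$, possibly at random. A locked box is safe. An unlocked box with $u$ bombs is destroyed with probability $p(u)$. We assume only that $p:=p(1)>0$ and $p(u)\le pu$ for all $u\ge0$. This includes independent explosions, $p(u)=1-(1-p)^u$.

AT maximizes the expectation of the damage $\sum_ic_iU_ip(u_i)$, and DF minimizes it. A strategy of DF is a prior $\pi$ on $\Gamma$. Let $\alpha_i(s,\pi)=P(U_i=1\mid S=s)$, and let $v(\pi)$ be the expected damage under a best response of AT. The value of the game is $v_*=\min_\pi v(\pi)$, and a prior attaining the minimum is *optimal*.

### 1.3 The Solution

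For $0<\delta\le1/3$, call the game *$\delta$-regular* if for all $i$
$$a_i\le1-\delta,\qquad \tfrac12\le b_i\le1-\delta,\qquad a_i+b_i\ge1+\delta,\qquad c_i\le1/\delta. \tag{1}$$
Our assumption on the values is
$$\text{all }c_i=1,\quad\text{or}\quad k=n-1. \tag{E}$$
Let $\sigma_j$ denote the $j$-th elementary symmetric polynomial. Define
$$\pi_*(\gamma)=\frac1Z\prod_{i\notin\gamma}\frac{w_i}{c_i},\qquad Z=\sigma_\ell\Big(\frac{w_1}{c_1},\dots,\frac{w_n}{c_n}\Big). \tag{2}$$

Our main result, Theorem 1 in Section 4, is the following.

*For every $\delta$ there is $\varepsilon>0$ such that, in every $\delta$-regular game with (E) and $1\le m\le\varepsilon n$, the prior $\pi_*$ is the unique optimal strategy of DF.*

The theorem also describes an optimal strategy of AT and the value, which has a closed form when $m=1$. With equal values it covers every $k$, and all $n$ tests may be different. In this range the optimal defense depends neither on $m$ nor on the explosion function, and uniqueness answers the question about posteriors. The constant $\varepsilon$ that we obtain is explicit but very small, so the theorem concerns large $n$. For these $n$ the equilibrium is exact.

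Distributions of the form (2) are known as rejective, or conditional Poisson, sampling (Hájek, 1964) [3]. They maximize entropy for given marginals (Chen, Dempster and Liu, 1994) [1]. A product form is also optimal in a different hiding game, without testing, in (Lidbetter, 2013) [4].

Section 2 gives the scheme of the proof, and Section 3 proves three lemmas. Section 4 contains Theorem 1 and its applications. Section 5 discusses the assumptions and open problems. The Appendix proves a counterexample.

## 2. Three Stages of the Solution. General Scheme

We use a classical criterion. If a best response to $\pi_*$ causes the same expected damage for every $\gamma\in\Gamma$, then it forms an equilibrium with $\pi_*$. So AT has to equalize $\binom nk$ numbers, and her only freedom is in breaking ties.

**Stage 1. Leveling.** We find the prior under which all minus boxes are tied (Proposition 1).

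**Stage 2. A race.** We break the ties by a race of random clocks. It equalizes the damage up to an exponentially small error (Lemmas 1 and 2).

**Stage 3. Transfers.** We remove the error by moving small amounts of probability between minus boxes (Lemma 3).

Call a prior $\pi$ *leveling* if $c_i\alpha_i(s,\pi)=c_j\alpha_j(s,\pi)$ for all $s$ and all $i,j\in M(s)$. Put $z_i(s)=1$ for $i\in M(s)$, and $z_i(s)=z_i$ otherwise. With $z_*=\max_iz_i$, define the polynomials
$$W(\xi)=\prod_i(1+w_i\xi),\qquad V(\xi)=\prod_ia_i(1+z_i\xi),$$
$$\Phi(\xi)=\frac{\xi}{1+\xi}\big(W(\xi)-V(\xi)\big)+\frac{z_*\xi}{1+z_*\xi}V(\xi). \tag{3}$$
We write $[\xi^\ell]\Phi$ for the coefficient of $\xi^\ell$.

**Proposition 1.**

*a) A leveling prior exists if and only if (E) holds. It is then unique and equals $\pi_*$.*

*b) Under (E), the difference $c_i\alpha_i(s,\pi_*)-c_j\alpha_j(s,\pi_*)$ has the sign of $z_i(s)-z_j(s)$.*

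*c) Under (E), if $m=1$, then $v(\pi_*)$ equals $v_1:=pZ^{-1}[\xi^\ell]\Phi$.*

*Proof.* a) Fix $i\ne j$. The leveling condition for this pair says that
$$\sum_\gamma\pi(\gamma)(c_iU_i-c_jU_j)\mu_i\mu_j\,P(s_{-ij}\mid\gamma)=0$$
for all results $s_{-ij}$ of the other $n-2$ tests. The transition matrix of those tests is a tensor product of invertible $2\times2$ matrices. So the condition holds if and only if the sum of $\pi(\gamma)(c_iU_i-c_jU_j)\mu_i\mu_j$ vanishes for each fixed position of the locks outside $\{i,j\}$.

If two locks are left for the pair, this is automatic. If one is left, it reads $\pi(\gamma)c_i/w_i=\pi(\gamma')c_j/w_j$, where $i$ is unlocked in $\gamma$ and $j$ is unlocked in $\gamma'$. Such exchanges connect $\Gamma$, so these equations for all pairs are equivalent to $\pi=\pi_*$. If no lock is left, the condition reads $(c_i-c_j)\pi(\gamma)=0$. This last case occurs exactly when $\ell\ge2$. Since $\pi_*>0$, point a) follows.

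b) Let $K(s)=\prod_{i\in M(s)}e_i\prod_{i\notin M(s)}a_i$. Since $w_ib_i=e_i$ and $w_i(1-b_i)=a_iz_i$,
$$P(s\mid\gamma)\prod_{i\notin\gamma}w_i=K(s)\prod_{i\notin\gamma}z_i(s). \tag{4}$$
Under (E), $\prod_{j\notin\gamma}c_j=c_i$ for every $i\notin\gamma$. Hence, under $\pi_*$,
$$c_iP(U_i=1,S=s)=Z^{-1}K(s)\,z_i(s)\,\sigma_{\ell-1}\big(z(s)_{-i}\big). \tag{5}$$
The difference of these expressions for $i$ and $j$ is $Z^{-1}K(s)(z_i(s)-z_j(s))\,\sigma_{\ell-1}(z(s)_{-ij})$. The last factor is positive because $\ell-1\le n-2$.

c) By b), AT bombs a minus box if there is one, and otherwise a box with $z_i=z_*$. The right side of (5) is the coefficient of $\xi^\ell$ in
$$Z^{-1}\frac{z_i(s)\xi}{1+z_i(s)\xi}\,K(s)\prod_j(1+z_j(s)\xi).$$
The sum of $K(s)\prod_j(1+z_j(s)\xi)$ over all $s$ is $\prod_j\big(e_j(1+\xi)+a_j(1+z_j\xi)\big)=W(\xi)$. The signal without minuses contributes $V(\xi)$. This gives (3). ∎

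For Stages 2 and 3 we need some linear notation. A *plan* is a real array $x=(x_i(s))$, and $|x|=\max_{i,s}|x_i(s)|$. Its *damage* is the function on $\Gamma$ given by
$$Dx=\sum_sP(s\mid\gamma)\sum_ic_iU_i\,x_i(s).$$
A *transfer* is a plan $\psi$ such that $\psi_i(s)=0$ for $i\notin M(s)$, and $\sum_i\psi_i(s)=0$ for every $s$. Let $E_*$ denote expectation under $\pi_*$. When (E) holds, $\pi_*$ is leveling, so
$$E_*D\psi=0\quad\text{for every transfer }\psi. \tag{6}$$

## 3. Auxiliary Results for Regular Games

Put
$$\eta=\frac{\delta^5}4,\qquad L=\ln\frac6\eta,\qquad \beta=\frac{\eta}{4L},\qquad \varepsilon=\frac{\beta\delta^2}{16},\qquad \theta=\exp\Big(-\frac{\eta n}{4}\Big). \tag{7}$$
In this section the game is $\delta$-regular, (E) holds, and $n\ge1/\varepsilon$. Then
$$n>2/\delta^2,\qquad 1536\,n^5\theta<\delta^7. \tag{8}$$
For the second inequality, let $y=\eta n/4$, so that $y\ge16L/\delta^2\ge144L$. We have $n\le y\exp(L)$ and $1536\,\delta^{-7}<\exp(2L)$. Thus $1536\,n^5\delta^{-7}<y^5\exp(7L)<\exp(y)$.

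Call a signal *rich* if $N(s)>\beta n$, and *poor* otherwise.

### 3.1 A Norm in Which Poor Signals Are Negligible

Let $H_i=1/(1-w_i)=b_i/(b_i-e_i)$. By (1), $w_i\ge\delta$ and $1\le H_i\le1/\delta-1$. For a set $A$ of boxes write $T^A=\prod_{i\in A}T_i$ and $H_A=\prod_{i\in A}H_i$. For a function $f$ on $\Gamma$ define
$$\|f\|=\min\Big\{\sum_A|f_A|H_A:\ f=\sum_Af_AT^A\ \text{on }\Gamma\Big\}.$$
This is a norm. Since $H_i\ge1$, it satisfies $\max|f|\le\|f\|$ and $\|fg\|\le\|f\|\,\|g\|$. Also $\|c_iU_i\|\le c_i(1+H_i)\le\delta^{-2}$.

**Lemma 1.**

*a) If $\delta^2/4\le q_j\le1$ for all $j\neq i$, then*
$$\Big\|c_iU_i\prod_{j\ne i}(1-q_j\mu_j)\Big\|\le2\theta/\delta^2.$$

*b) We have $\sum_{s\text{ poor}}\|P(s\mid\cdot)\|\le\theta$. Consequently, $\|Dx\|\le n\theta|x|/\delta^2$ for every plan $x$ that vanishes on rich signals.*

*Proof.* Let $t=1+\delta^3/4$. The number of locks is fixed, so $\prod_jt^{U_j}=t^\ell\ge1$ is constant on $\Gamma$. Hence for any functions $g_1,\dots,g_n$,
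$$\Big\|\prod_jg_j\Big\|\le\prod_j\|t^{U_j}g_j\|. \tag{9}$$
A function equal to $u$ when $T_j=0$ and to $u'$ when $T_j=1$ has norm at most $|u|+|u'-u|H_j$.

For $t^{U_j}(1-q\mu_j)$ with $\delta^2/4\le q\le1$, we have $u=t(1-qb_j)$ and $u'=1-qe_j$. Here $u\le u'$, because $t-1\le q(b_j-e_j)$. So
$$\|t^{U_j}(1-q\mu_j)\|\le\frac{u'-w_ju}{1-w_j}=1-\frac{(t-1)w_j(1-qb_j)}{1-w_j}\le1-\eta .$$
By (9), the norm in a) is at most $t\delta^{-2}(1-\eta)^{n-1}\le2\theta/\delta^2$.

Similarly,
$$\|t^{U_j}\mu_j\|\le tb_j+(tb_j-e_j)H_j=(t+1)b_j+(t-1)b_jH_j\le3.$$
Thus $\|P(s\mid\cdot)\|\le3^{N(s)}(1-\eta)^{n-N(s)}$. The sum over poor signals is at most
$$\Big(\frac6\eta\Big)^{\beta n}\sum_{j=0}^n\binom nj\Big(\frac\eta2\Big)^j(1-\eta)^{n-j}=\exp\Big(\frac{\eta n}4\Big)\Big(1-\frac\eta2\Big)^n\le\theta .$$
The bound on $\|Dx\|$ follows from $\|c_iU_i\|\le\delta^{-2}$. ∎

### 3.2 The Race

We give every minus box an independent random clock, and bomb the box whose clock rings first. Such a selection is called order sampling (Rosén, 1997) [7]. Our task is to choose the laws of the clocks so that the position of the locks cancels out of the damage.

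**Lemma 2.** *There are a plan $\varphi$ and a constant $\lambda_0$ such that $\varphi_i(s)=0$ for $i\notin M(s)$, $\sum_i\varphi_i(s)=1$ when $N(s)\ge1$, and*
$$\frac{\delta^4}{16n}\le\varphi_i(s)\le\frac8{\delta^2N(s)}\quad\text{for }i\in M(s), \tag{10}$$
$$\|D\varphi-\lambda_0\|\le2n\theta/\delta^2. \tag{11}$$

*Proof.* We first construct functions $q_1,\dots,q_n,\lambda$ on $[0,\tau_0]$, where $\tau_0=\delta/2$. Writing
$$h_i^{1}=\frac{b_iq_i'}{1-b_iq_i},\qquad h_i^{0}=\frac{e_iq_i'}{1-e_iq_i},$$
we require
$$(c_i-\lambda)h_i^1+\lambda h_i^0=1,\qquad \lambda'=\lambda\sum_ih_i^0-\ell,\qquad q_i(0)=0,\qquad\lambda(\tau_0)=0. \tag{12}$$
The first equation says that $q_i'=1/\kappa_i$, where
$$\kappa_i=(c_i-\lambda)\frac{b_i}{1-b_iq_i}+\lambda\frac{e_i}{1-e_iq_i}.$$
For $q_i\in[0,\frac12]$ and $\lambda\in[0,1]$ we have $\delta\le\kappa_i\le2/\delta$. In the resulting expressions for $q_i'$ and $\lambda'$, truncate $q_i$ and $\lambda$ to these intervals. The vector field is then bounded and Lipschitz, so for each initial value $\lambda(0)$ there is a unique solution, continuous in $\lambda(0)$. It satisfies $\delta/2\le q_i'\le1/\delta$. So the truncation of $q_i$ is never active, and
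$$\bar q_i:=q_i(\tau_0)\in[\delta^2/4,\,1/2].$$

When $\lambda\le0$, we have $\lambda'=-\ell<0$. When $\lambda\ge1$, we have $\lambda'>0$. Indeed, if all $c_i=1$, then $h_i^0=1$ and $\lambda'=k$. If $\ell=1$, then $h_i^0\ge\delta^2/2$ and $\lambda'\ge n\delta^2/2-1>0$.

Thus $\lambda(0)=0$ leads to $\lambda(\tau_0)<0$, and $\lambda(0)=1$ leads to $\lambda(\tau_0)>1$. Some intermediate value $\lambda(0)=\lambda_0$ gives $\lambda(\tau_0)=0$. This trajectory stays in $[0,1]$, since it could not return after leaving. So it solves (12).

Now let the clock of a minus box $i$ ring by time $\tau\le\tau_0$ with probability $q_i(\tau)$. Choose the box that rings first. If none rings by time $\tau_0$, choose the minus box with the smallest index. Let $\varphi_i(s)$ be the probability of choosing $i$. If $N(s)=0$, put $\varphi(s)=0$.

Box $i\in M(s)$ rings first, by time $\tau_0$, with probability
$$\int_0^{\tau_0}\frac{q_i'}{1-q_i}\prod_{j\in M(s)}(1-q_j)\,d\tau.$$
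The first factor lies in $[\delta/2,2/\delta]$. So these probabilities differ from each other by a factor of at most $4/\delta^2$, and their sum lies in $[\delta^2/4,1]$. No clock rings with probability at most $(1-\delta^2/4)^{N(s)}\le4/(\delta^2N(s))$. This proves (10).

Next fix $\gamma$ and average over the signal. The boxes ring independently, box $i$ with hazard rate $h_i=U_ih_i^1+T_ih_i^0$. The probability of silence up to time $\tau$ is $Q=\prod_j(1-\mu_jq_j)$, and $Q'=-Q\sum_ih_i$. By (12),
$$\sum_ih_i(c_iU_i-\lambda)=\sum_i(U_i-\lambda h_i^0)=-\lambda'.$$
Hence $(Q\lambda)'=-Q\sum_ih_ic_iU_i$. The expected damage on the event that some clock rings is therefore
$$\int_0^{\tau_0}Q\sum_ih_ic_iU_i\,d\tau=\lambda_0,$$
for every $\gamma$. Adding the damage when no clock rings, we obtain
$$D\varphi=\lambda_0+\sum_ib_i(1-\bar q_i)\,c_iU_i\prod_{j<i}(1-\mu_j)\prod_{j>i}(1-\bar q_j\mu_j).$$
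Lemma 1a) gives (11). ∎

### 3.3 Key Lemma on Transfers

The next lemma is a converse of (6). What matters is that its constant is polynomial in $n$, because an exponential constant could outweigh the gain in Lemma 2. This is the only place where the proof of Theorem 1 uses $b_i\ge1/2$.

**Lemma 3.** *For every function $f$ on $\Gamma$ there is a transfer $\psi$ with*
$$D\psi=f-E_*f,\qquad|\psi|\le\frac{16n^3}{\delta}\|f\|.$$

*Proof.* **Step 1. Elementary transfers.** For a set $A$ and two different boxes $i,j\notin A$, define a transfer $\psi^{A,i,j}$ by
$$\psi^{A,i,j}_i(s)=-\psi^{A,i,j}_j(s)=\frac{(1-s_i)(1-s_j)}{b_ib_j}\prod_{l\in A}\frac{s_l-(1-b_l)}{b_l-e_l},$$
with all other coordinates zero. Given $\gamma$, the factor with index $l$ has expectation $T_l$. Its absolute value is at most $H_l$, because $b_l\ge1/2$. Using also (E), we get
$$|\psi^{A,i,j}|\le4H_A,\qquad D\psi^{A,i,j}=T^A\,(c_iw_jU_iT_j-c_jw_iT_iU_j). \tag{13}$$

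Suppose that $\ell=1$, and let $f_i$ be the value of $f$ when box $i$ is the unlocked one. Take
$$\psi=\sum_{i\ge2}\frac{f_i-E_*f}{c_iw_1}\,\psi^{\emptyset,i,1}.$$
Then $D\psi=f-E_*f$ at all points of $\Gamma$ but one, and by (6) at that point too. Also $|\psi|\le8n\|f\|/\delta$. So from now on we may assume that all $c_i=1$.

**Step 2. Monotone linear functions.** Fix a set $B$ with $k':=k-|B|\ge1$. Number the boxes outside $B$ as $1,2,\dots$ so that $w_1\le w_2\le\cdots$. In this step and the next, sums over $j$ run over these boxes.

*Claim.* Let $y_1\le y_2\le\dots\le1$, and suppose that $L_0=T^B\sum_jy_jT_j$ satisfies $E_*L_0=0$. Then $L_0=D\psi$ for a transfer with $|\psi|\le8n^2H_B/\delta$.

Put $P_d=T^BT_1\cdots T_d$. For $d=0,\dots,k'-1$ we construct functions $L_d=P_d\sum_{j>d}y^d_jT_j$ with two properties:

(i) $E_*L_d=0$;

(ii) the positive parts $(y^d_j)^+$ are nondecreasing in $j$, and are at most $\prod_{l\le d}(1-w_l)$.

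Both hold for $d=0$. Suppose that they hold for some $d\le k'-1$.

For $d<i<j$ let $r_i=E_*[P_dT_i]$, $r_j=E_*[P_dT_j]$ and $r_{ij}=E_*[P_dT_iT_j]$. The numbers $r_j$ are positive. By (6) and (13),
$$w_j(r_j-r_{ij})=w_i(r_i-r_{ij}).$$
Hence $r_j$ is nonincreasing in $j$, while $w_jr_j$ is nondecreasing.

By (i), $\sum_{j>d}y_j^dr_j=0$. By (ii), all negative terms of this sum precede all positive ones. Multiply the terms first by the nondecreasing weights $1/r_j$, and then instead by the nonincreasing weights $1/(w_jr_j)$. This gives
$$\sum_{j>d}y^d_j\ge0,\qquad\sum_{j>d}\frac{y^d_j}{w_j}\le0. \tag{14}$$
The first inequality and (ii) imply
$$\sum_{j>d}|y^d_j|\le2n\prod_{l\le d}(1-w_l). \tag{15}$$

Now let $i=d+1$ and $A=B\cup\{1,\dots,d\}$, and put
$$\psi^d=\sum_{j>i}\frac{y^d_j}{w_j}\,\psi^{A,i,j}.$$
The product in (15) equals $H_B/H_A$. It cancels the growth of $H_A$ in (13), and so
$$|\psi^d|\le8nH_B/\delta. \tag{16}$$
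By (13),
$$\frac{1}{w_j}D\psi^{A,i,j}=P_d\Big(T_j-\frac{w_i}{w_j}T_i-\Big(1-\frac{w_i}{w_j}\Big)T_iT_j\Big).$$
Therefore
$$L_d-D\psi^d=\rho P_{d+1}+P_{d+1}\sum_{j>i}\Big(1-\frac{w_i}{w_j}\Big)y_j^dT_j,\qquad\rho=w_i\sum_{j\ge i}\frac{y_j^d}{w_j}. \tag{17}$$
This function has mean zero by (i) and (6), and $\rho\le0$ by (14).

If $d+1<k'$, then $P_{d+1}\sum_{j>i}T_j=(k'-d-1)P_{d+1}$ on $\Gamma$. So (17) has the form $L_{d+1}$, with
$$y^{d+1}_j=\Big(1-\frac{w_i}{w_j}\Big)y^d_j+\frac{\rho}{k'-d-1}.$$
Since $\rho\le0$, the positive part of $y_j^{d+1}$ is unchanged if $y^d_j$ is replaced by $(y^d_j)^+$. The factor $1-w_i/w_j$ is nondecreasing in $j$ and lies in $[0,1-w_i]$. Thus (ii) holds for $d+1$.

If $d+1=k'$, then $P_{d+1}T_j=0$ for $j>i$, and (17) reduces to $\rho P_{k'}$. Its mean is zero, so $\rho=0$. Hence $L_0=D(\psi^0+\dots+\psi^{k'-1})$, and (16) proves the Claim.

**Step 3. General functions.** For a box $h\notin B$ write $T_h=\sum_{j\ge h}T_j-\sum_{j>h}T_j$. Each of these two sums has nondecreasing coefficients in $\{0,1\}$. Since $T^B\sum_jT_j=k'T^B$, we can subtract one number in $[0,1]$ from all its coefficients so that the Claim applies. We obtain a constant $g$ and a transfer with
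$$T^{B\cup\{h\}}=gT^B+D\psi,\qquad|\psi|\le16n^2H_B/\delta.$$
Taking expectations shows that $0\le g\le1$.

If $|A|\le k$, remove the elements of $A$ one at a time in this way. It follows that $T^A$ is a constant plus $D\psi$, with $|\psi|\le16n^3H_A/\delta$. If $|A|>k$, then $T^A=0$. Apply this to each term of a representation of $f$ that attains $\|f\|$. By (6), the resulting constant is $E_*f$. ∎

## 4. Theorem 1. Optimal Strategies and Value of the Game

**Theorem 1.** *Let the game be $\delta$-regular and satisfy (E). Let $1\le m\le\varepsilon n$, with $\varepsilon,\beta,\theta$ as in (7). Then:*

*a) The prior $\pi_*$ in (2) is the unique optimal strategy of DF.*

*b) AT has an optimal strategy which, whenever $N(s)>\beta n$, puts one bomb into each of $m$ minus boxes. For these signals box $i$ is selected with a probability $x_i(s)$ such that*
$$|x_i(s)-m\varphi_i(s)|\le96\,mn^4\theta/\delta^3,$$
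*where $\varphi$ is the race of Lemma 2.*

*c) The value is $v_*=v(\pi_*)$. For $m=1$ it equals $v_1=pZ^{-1}[\xi^\ell]\Phi$, with $\Phi$ given by (3). For every $m$ in the stated range,*
$$0\le mv_1-v_*\le mp\,\theta/\delta.$$

*Proof.* Call a transfer *rich* if it vanishes on poor signals. We first show that for every function $f$ on $\Gamma$ there is a rich transfer $\psi$ with
$$D\psi=f-E_*f,\qquad|\psi|\le\frac{32n^3}{\delta}\|f\|. \tag{18}$$

Start with $f_0=f$. Given $f_j$, take its transfer from Lemma 3 and split it as $\psi_j'+\psi_j''$, where $\psi'_j$ is its restriction to rich signals and $\psi_j''$ its restriction to poor ones. Put $f_{j+1}=D\psi''_j$. By Lemma 1b) and (8),
$$\|f_{j+1}\|\le16n^4\theta\delta^{-3}\|f_j\|\le\tfrac12\|f_j\|.$$
Also $D\psi_j'=f_j-E_*f_j-f_{j+1}$, and $E_*f_j=0$ for $j\ge1$ by (6). So $\psi=\sum_{j\ge0}\psi_j'$ satisfies (18).

Now we construct the attack. For each poor signal fix a best response $u(s)$ to $\pi_*$. Define
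$$x^0_i(s)=\begin{cases}m\varphi_i(s),&s\text{ rich},\\ p(u_i(s))/p,&s\text{ poor}.\end{cases}$$
The plan $x^0-m\varphi$ vanishes on rich signals, and its entries lie in $[-m,m]$. By Lemmas 1b) and 2, the function $f=Dx^0-m\lambda_0$ satisfies $\|f\|\le3mn\theta/\delta^2$.

Take $\psi$ from (18) and put $x=x^0-\psi$. Then $Dx$ is constant on $\Gamma$. By (8),
$$|\psi|\le\frac{96\,mn^4\theta}{\delta^3}<\frac{m\delta^4}{16n}.$$
Together with (10), this gives, for rich $s$ and $i\in M(s)$,
$$0<x_i(s)<2m\varphi_i(s)\le\frac{16m}{\delta^2\beta n}\le1. \tag{19}$$
These numbers add up to $m$. A vector with coordinates in $[0,1]$ and integer sum $m$ is a convex combination of indicators of $m$-element sets. So on a rich signal AT can select $m$ different minus boxes with inclusion probabilities $x_i(s)$. On a poor signal let her use $u(s)$. The expected damage of this strategy is $p\,Dx$, which is the same for all $\gamma$.

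This strategy is a best response to $\pi_*$. On poor signals this holds by definition. On any signal, since $p(u)\le pu$, no allocation earns more than $mp\max_ic_i\alpha_i(s,\pi_*)$. By Proposition 1b), single bombs in $m$ minus boxes earn exactly that. Thus AT can guarantee $v(\pi_*)$ against every $\gamma$. Both strategies are therefore optimal, $v_*=v(\pi_*)$, and b) is proved.

For uniqueness, let $\pi$ be any optimal prior. Our attack earns $v_*=v(\pi)$ against it, so it is a best response to $\pi$. All signals have positive probability, and the inequalities (19) keep $x_i(s)$ strictly between $0$ and $1$. Therefore $c_i\alpha_i(s,\pi)$ is the same for all minus boxes of a rich signal. Otherwise AT would gain by shifting some probability between two of them. Hence $E_\pi D\psi=0$ for every rich transfer. By (18), $E_\pi f=E_*f$ for all $f$, that is, $\pi=\pi_*$. This proves a).

The formula for $m=1$ is Proposition 1c). Against $\pi_*$, the best damage from $m$ bombs is at most $m$ times the best damage from one bomb, with equality on rich signals. On a poor signal the shortfall is at most $mp/\delta$. Poor signals have probability at most $\theta$ by Lemma 1b). This completes c). ∎

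### 4.1 Applications and Examples

Theorem 1 also solves the game at the opposite end of the range of $m$.

**Corollary 1.** *Let all $c_i=1$, and let $p(u)=1$ for $u\ge1$. Suppose that (1) holds with $a_i$ and $b_i$ interchanged, and that $1\le n-m\le\varepsilon n$. Then the unique optimal prior is proportional to $\prod_{i\in\gamma}(1-b_i)/a_i$.*

*Proof.* A second bomb in a box is useless, so AT in effect chooses $n-m$ boxes to spare. The damage equals $\ell-(n-m)$ plus the number of locked boxes that she spares. Interchange locked with unlocked, and plus with minus. Up to an additive constant we obtain the LBT game with $n-k$ locks, $n-m$ perfect bombs, and $a_i,b_i$ interchanged. Theorem 1a) applies to it. ∎

So, for equal values, the two regimes call for opposite defenses. With scarce bombs a lock in box $i$ has weight $b_i/(1-a_i)$, and DF favors boxes that are tested well. With abundant perfect bombs the weight is $(1-b_i)/a_i$, and she favors boxes that are tested badly. In particular, the bound on $m$ cannot be dropped from Theorem 1.

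The next two examples lie outside the range of Theorem 1. In both, $m=p=1$.

**Example 1 (three boxes, one lock).** Let $c_i=1$, $b_i=3/4$ and $(a_1,a_2,a_3)=(1/2,5/8,3/4)$. Then $w=(2/3,1/2,1/3)$ and $z=(1/3,1/5,1/9)$. The prior $\pi_*$ locks the boxes with probabilities $(3,4,6)/13$, and $v_1=175/208$.

Let AT bomb box 1 if there is no minus, and a uniformly chosen minus box if there are one or two. With three minuses let her use the probabilities $(x_1,x_2,x_3)=(1,36,80)/117$. By Proposition 1b) this is a best response to $\pi_*$. If box $i$ is locked, she hits it with probability
$$e_i\Big(\frac14+\frac9{16}x_i\Big)+\frac{a_1}{16}\mathbf 1_{\{i=1\}}=\frac{33}{208},\qquad i=1,2,3.$$
So $\pi_*$ is optimal and $v_*=175/208$.

**Example 2 (two boxes, one lock).** For values $(c,1)$ and common test parameters $a,b>1/2$, our formula gives $v_1=c(a+b)/(1+c)$. By [8], this is the value of the game when $c\le(a+b)/(ab)-1$. For larger $c$ another prior is optimal. So for small $n$ the leveling prior may or may not be optimal.

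## 5. Remarks on the Assumptions. Open Problems

Lemmas 1 and 2 do not use $b_i\ge1/2$. For $m=1$ they show that, even without this condition, $v(\pi_*)-v_*$ is exponentially small in $n$. Indeed, the race is a best response to $\pi_*$ whenever there is a minus, and its damage is almost constant. Exact optimality, however, can fail for arbitrarily large $n$.

**Proposition 2.** *Let $n=2\nu$, $k=\nu$, $m=p=1$, and let all $c_i=1$ and $b_i=10^{-4}$. Let $w_i=1/4$ for the first $\nu$ boxes and $w_i=1/2$ for the others. Then $\pi_*$ is not optimal for any sufficiently large even $\nu$.*

These games satisfy all of (1), with $\delta=10^{-4}/4$, except for $b_i\ge1/2$. The proof is in the Appendix.

**Remark 1.** In the symmetric game the advantage of a minus box over a plus box grows with the number of minuses. Paper [9] credits this fact to E. Presman and conjectures that it is an instance of something more general. In its non-strict form it holds for the leveling prior with arbitrary tests, for all $n$, and assuming only (E). By (5), for a minus box $i$ and a plus box $j$,
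$$\frac{c_i\alpha_i(s,\pi_*)}{c_j\alpha_j(s,\pi_*)}=\frac{\sigma_{\ell-1}+z_j\sigma_{\ell-2}}{z_j(\sigma_{\ell-1}+\sigma_{\ell-2})},$$
where the polynomials are evaluated at $z(s)_{-ij}$, and those with negative index are zero. For $\ell=1$ the ratio is constant. For $\ell\ge2$ it increases with $\sigma_{\ell-1}/\sigma_{\ell-2}$. This quotient is nondecreasing in each argument, by Newton's inequality $\sigma_{\ell-2}^2\ge\sigma_{\ell-1}\sigma_{\ell-3}$ for the remaining arguments. So turning any third box from plus to minus cannot decrease the ratio.

Three problems remain open here.

1. We have not solved the game with unequal values and $k\le n-2$. By Proposition 1a), no leveling prior exists there, so an exact solution needs a different principle.
2. Our constant is crude: for $\delta=1/4$ it is $\varepsilon\approx2\cdot10^{-8}$. Example 1 suggests that $\pi_*$ is optimal in a much larger region. What is this region, and how does the optimal prior pass from Theorem 1 to Corollary 1 as $m$ grows?
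3. Proposition 2 shows that some lower bound on the specificities is needed. We do not know whether $1/2$ is the best one.

## 6. Appendix. Proof of Proposition 2

Write $b=10^{-4}$. Let $z^{(1)}<1/4$ and $z^{(2)}=(1-b)/(2-b)=z_*$ be the values of $z_i$ in the two groups of boxes.

Suppose that $\pi_*$ is optimal. Take an optimal strategy of AT, and let $x_i(s)$ be the probability that it bombs box $i$. By averaging, we may assume that it is invariant under permutations within each group. Since $\pi_*>0$, its damage is $v_*$ at every $\gamma\in\Gamma$. By Proposition 1b), it bombs a minus box if there is one, and otherwise a box of the second group.

For all $U\in\{0,1\}^n$, that is, for any number of locks, put
$$F(U)=\sum_iU_i\,E[x_i(S)\mid U]-v_*.$$
Let $J_1,J_2$ count the unlocked boxes in the two groups. Then $F=0$ when $J_1+J_2=\nu$. For a function $f$ on the cube define
$$\hat f(\xi)=\sum_Uf(U)\prod_i(w_i\xi)^{U_i},\qquad I(f)=\int_{-4}^{-2}|\xi|^{-\nu-1}\hat f(\xi)\,d\xi .$$
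On this interval $|\hat f|\le6^\nu\max|f|$, so $|I(f)|\le3^\nu\max|f|$. We estimate $I(F)$ in two ways.

**Upper bound.** Changing $U_j$ changes the law of $S_j$ by at most $2b$ in the $\ell^1$ norm. So in the multilinear expansion of $F$, a monomial of degree $d\ge1$ has a coefficient of absolute value at most $d(2b)^{d-1}$. The terms of degree greater than $\nu$ therefore contribute at most
$$\zeta=2^n\,n\,(2b)^\nu=2\nu(8b)^\nu$$
in absolute value on the cube. By symmetry, the other terms form a polynomial $R(J_1,J_2)$ of degree at most $\nu$. Write
$$R(J_1,J_2)=R(J_1,\nu-J_1)+(J_1+J_2-\nu)\,G(J_1,J_2),\qquad\deg G\le\nu-1.$$
Since $F$ vanishes when $J_1+J_2=\nu$, we have $|R(J_1,\nu-J_1)|\le\zeta$ for $J_1=0,\dots,\nu$. Hence $|F-(J_1+J_2-\nu)G|\le2\zeta$ on the whole cube.

The transform of $(J_1+J_2-\nu)G$ is $\xi\hat G'-\nu\hat G=\xi^{\nu+1}(\xi^{-\nu}\hat G)'$. Every monomial of $G$ in the variables $U_i$ omits a box of each group. So $\hat G$ is divisible by $(1+\xi/4)(1+\xi/2)$ and vanishes at both ends of the interval. Thus $I\big((J_1+J_2-\nu)G\big)=0$, and
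$$|I(F)|\le2\zeta\,3^\nu=4\nu(24b)^\nu. \tag{20}$$

**Lower bound.** Formula (4) holds for any number of locks. So the calculation in Proposition 1c) gives $\hat F=\Phi-v_*W$, that is,
$$\hat F(\xi)=\Big(\frac{\xi}{1+\xi}-v_*\Big)W(\xi)-(1-z^{(2)})\,\frac{\xi}{1+\xi}\cdot\frac{V(\xi)}{1+z^{(2)}\xi}.$$

On $[-4,-2]$ we have $4/3\le\xi/(1+\xi)\le2$. Also $v_*\le1$, and $W\ge0$ because $\nu$ is even. So the first term is nonnegative, and it is at least $32^{-\nu}/3$ on $[-3.5,-2.5]$.

The second term, with its sign, is nonnegative where $1+z^{(2)}\xi\le0$. Elsewhere on the interval $0<1+z^{(2)}\xi\le b$ and $|1+z^{(1)}\xi|\le1$, so this term is at least $-2b^{\nu-1}$. Therefore
$$I(F)\ge\frac1{12}\,128^{-\nu}-2b^{\nu-1}.$$
Since $24b<1/128$, this contradicts (20) for large $\nu$. ∎
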